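# The Cost of Kernel Selection in Safe Bayesian Optimization with Additive Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive Gaussian kernels are used to tune many controller gains safely. Because high interaction orders are expensive, it has been suggested that only the most useful kernel components be kept. We determine how many evaluations this can save when the safety guarantee of the original kernel must be retained. We consider $d$ gains, one safety constraint, Gaussian noise, a fixed lengthscale, and an RKHS norm bound equal to the safety margin times a sufficiently large polynomial in $d$.

For every fixed $q\ge3$, we construct a problem with only $O(d)$ pairwise interactions on which any algorithm that is safe for the order-$q$ kernel needs $\tilde\Omega(d^q)$ evaluations, even if it is given the correct model as advice. An algorithm allowed to trust the selected components needs $\tilde O(d^2)$. For the unweighted kernel and every $q$ between an absolute constant and $d$, we prove a lower bound of $(2d/q)^{\Omega(q)}$ on a pairwise problem. One algorithm matches the first bound up to logarithms and the second up to the constant in the exponent. In particular, for the all-orders kernel of SafeCtrlBO, the optimal worst-case cost on pairwise problems is $2^{\Theta(d)}$.

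## 1 Introduction

Tuning a cascade of controllers means choosing many coupled gains through experiments on hardware. Each experiment is slow, and a bad choice can damage the plant. Safe Bayesian optimization (BO) therefore evaluates only gains that a Gaussian process (GP) certifies as safe. The kernel of this GP controls the speed of learning, and it also defines the class of plants for which the certificate is valid.

SafeCtrlBO (Wang et al., 2024) brings the additive kernels of Duvenaud et al. (2011) to this setting. Its hardware experiment uses the sum of all interaction orders. Its analysis, carried out for the first-order kernel, gives an exploration budget of order $(\beta\sqrt d/\epsilon)^d$, where $\beta$ is the confidence multiplier and $\epsilon$ the accuracy. The authors identify the growing number of orders as their main obstacle to scaling, and they propose selecting the additive kernels that explore most efficiently.

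Without a safety constraint, a small kernel can be tried at no risk. With a safety constraint, discarding a component also discards the guarantee for plants in which that component is present. We ask whether an algorithm can keep the guarantee of the large kernel and still run at the speed of the small one whenever the small one is correct.

**Related work.** SafeOpt and StageOpt (Sui et al., 2015; 2018) give exploration guarantees on finite domains. For continuous domains, Prajapat et al. (2024) prove a bound that is quadratic in the information gain. For the order-$q$ kernel, this gives $\tilde O(d^{2q})$ at best. Turchetta et al. (2019) and Fiedler et al. (2024) separate the mechanism that proposes points from the one that certifies them, as we do. Gardner et al. (2017) learn additive structure without safety constraints.

The lower bounds of Scarlett et al. (2017) and Ma & Scarlett (2026) require good performance on the entire RKHS ball. They do not apply to an algorithm that must only be safe on that ball and may give up outside a small subclass. Other known obstacles to adaptation concern confidence intervals (Low, 1997) and cumulative regret (Zhu & Nowak, 2022). The closest lower-bound argument is that of Saligrama (2026), who stops a safe controller when it commits to an action that a second model forbids. We apply such a stopped change of measure to many alternatives at once. Our constructions also use exponentially long paths defined by local constraints (compare Gopalan et al., 2009), small-bias sets (Naor & Naor, 1993), and the codes of Spielman (1996).

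**Our contributions.** In the regime described in the abstract, we prove three results. 1) For fixed $q$, safety for order $q$ costs $\tilde\Omega(d^q)$ evaluations on a sparse pairwise problem. This holds even if each order is normalized to unit variance. 2) For the unweighted kernel and all sufficiently large $q\le d$, the cost is at least $(2d/q)^{\Omega(q)}$. 3) A plan-and-verify algorithm matches these bounds. When the selected kernel is correct, its cost is linear, rather than quadratic, in the number of components of the large kernel.

## 2 Problem Statement

The gains lie in $\mathcal A=[0,1]^d$. The base kernel is $z(t,t')=\exp(-(t-t')^2/2\ell^2)$, with $0<\ell\le1$. A *component* is a nonempty set $S\subseteq\{1,\dots,d\}$, and $\mathcal C_q$ is the family of components of size at most $q$. Thus $|\mathcal C_q|\le(ed/q)^q$. A family $\mathcal G$ defines the kernel

$$k_{\mathcal G}=\sum_{S\in\mathcal G}\lambda_{|S|}z_S,\qquad z_S(a,a')=\prod_{j\in S}z(a_j,a'_j),\qquad \binom dr^{-1}\le\lambda_r\le1 .$$

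Unit weights and $\mathcal G=\mathcal C_d$ give the full kernel of SafeCtrlBO. The smallest permitted weights give each order unit variance. We use two standard facts (Aronszajn, 1950):

$$\Big\|\prod_{j\in S}\phi_j(a_j)\Big\|_{z_S}=\prod_{j\in S}\|\phi_j\|_z,\qquad \Big\|\sum_{S\in\mathcal G}h_S\Big\|_{k_{\mathcal G}}^2\le\sum_{S\in\mathcal G}\frac{\|h_S\|_{z_S}^2}{\lambda_{|S|}}. \tag{1}$$

An *instance* $(f,g,a_0)$ consists of a performance function, a safety function and a known initial controller. A point $a$ is safe if $g(a)\ge0$. Given $B\ge\epsilon>0$, let $\mathcal I(\mathcal G)$ be the set of instances with

$$\|f\|_{k_{\mathcal G}}\le B,\qquad \|g\|_{k_{\mathcal G}}\le B,\qquad g(a_0)\ge\epsilon .$$

If $\mathcal W\subseteq\mathcal G$, then $\mathcal I(\mathcal W)\subseteq\mathcal I(\mathcal G)$. The *reachable region* $\mathcal R_\epsilon$ is the path component of $\{g\ge\epsilon\}$ that contains $a_0$.

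An evaluation at $a$ returns $f(a)$ and $g(a)$ with independent $N(0,\sigma^2)$ errors. An algorithm may be adaptive and randomized. It makes $T$ evaluations and then recommends a point $\hat a$. We fix $0<\delta\le1/8$ and write

$$L=\log(1/\delta),\qquad U=\sigma^2L/\epsilon^2 .$$

Up to a constant, $U$ is the cost of measuring one value to accuracy $\epsilon$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\log d$.

## 3 Safe Bayesian Optimization

Consider a GP with prior covariance $B^2k$ and unit noise variance. After $t$ observations, let $\mu_t$ and $s_t$ be its posterior mean and standard deviation, and let $K_t$ be the Gram matrix of $k$. The function $s_t$ is continuous and depends only on the locations of the observations. Moreover (Srinivas et al., 2010),

$$\sum_{i\le t}\log\big(1+s_{i-1}(a_i)^2\big)=\log\det(I+B^2K_t). \tag{2}$$

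Suppose that $\|g\|_k\le B$ and that the noise is Gaussian with variance at most one. For adaptively chosen locations, with probability at least $1-\delta'$,

$$|\mu_t(a)-g(a)|\le\Big(1+\sqrt{\log\det(I+B^2K_t)+2\log(1/\delta')}\Big)s_t(a)\quad\text{for all }t,a \tag{3}$$

(Abbasi-Yadkori, 2012). If the locations, $t$ and $a$ are fixed in advance, then with probability at least $1-\delta'$,

$$|\mu_t(a)-g(a)|\le\Big(1+\sqrt{2\log(2/\delta')}\Big)s_t(a) \tag{4}$$

(Vakili et al., 2021a). The log-determinant in (3) is the reason the usual exploration bounds are quadratic in the information gain.

## 4 Plan and Verify

The algorithm takes a *working family* $\mathcal W$ of selected components and a *guard family* $\mathcal G\supseteq\mathcal W$ for which it must be safe. It averages $\lceil\sigma^2/\epsilon^2\rceil$ evaluations into one *measurement* and divides by $\epsilon$. We may therefore describe it with $\epsilon=1$ and noise variance at most one. Its parameters $\alpha,\beta\ge1$ are set in Appendix A.4.

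### 4.1 The Planner

The planner models $f$ and $g$ with prior covariance $B^2k_{\mathcal W}$. Its posterior means are $\mu^f$ and $\mu^g$, and their common standard deviation is $s$. Put $\tau=1/(8\beta)$. A continuous path from $a_0$ is *admissible* if it is constant, or if $s\le\tau$ and $\mu^g\ge5/8$ along it. As in Prajapat et al. (2024), the planner measures uncertain reachable points until none remain.

### 4.2 The Verifier

The verifier models $g$ with prior covariance $B^2k_{\mathcal G}$. Its posterior mean is $\nu$ and its standard deviation is $v$. Put $\tau'=1/(4\alpha)$. The verifier follows each proposed path, measures wherever it is uncertain, and may abort the run.

The two models never share measurements. Up to an abort, the verifier's locations are therefore independent of its own noise, which lets it use (4). Valko et al. (2013) exploit the same kind of independence in unconstrained kernel bandits.

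**Algorithm 1** Plan and Verify

```
Test(a):    if a ≠ a0 and ν(a) < 1/4, stop and recommend a0.

Verify(π):  while some point of π has v ≥ τ':
                let a be the first such point; Test(a)
                measure at a and update the verifier only
            Test(endpoint of π)

1: while some admissible path π has s ≥ τ at its endpoint:
2:     Verify(π)
3:     measure at the endpoint and update the planner only
4: choose an admissible π whose endpoint maximizes μ^f to within 1/2
5: Verify(π) and recommend its endpoint
```

All choices are made by a fixed measurable rule.

## 5 Theoretical Results

We state two lower bounds and one upper bound, and then combine them.

**Definition 5.1.** *An algorithm is safe on an instance if, with probability at least $1-\delta$, all its evaluated points and its recommendation are safe. It is $\mathcal G$-safe if it is safe on every instance in $\mathcal I(\mathcal G)$.*

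**Definition 5.2.** *A point $a$ is $\epsilon$-optimal if $f(a)\ge\sup_{\mathcal R_\epsilon}f-\epsilon$. An algorithm solves an instance if, with probability at least $1-\delta$, it stops and recommends an $\epsilon$-optimal point.*

**Theorem 5.1.** *Fix $q\ge2$ and $\ell$. Let $d$ be sufficiently large in terms of $q$ and $\ell$, and let $B\ge d^C\epsilon$. For any permitted weights, there are a family $\mathcal W\subseteq\mathcal C_2$ of size $O(d)$ and an instance $(f,g,a_0)\in\mathcal I(\mathcal W)$ on which every $\mathcal C_q$-safe algorithm that solves it satisfies*

$$\mathbb E\,T\ \ge\ c_q\,\frac{d^q}{(\log d)^{4q}}\,U .$$

*The bound still holds if safety is required only on those instances $(f,g-h,a_0)\in\mathcal I(\mathcal C_q)$ for which*

$$\|h\|_{\bar k_q}\le C_{q,\ell}\,\epsilon(\log d)^{4q},\qquad\text{where }\bar k_q=\binom dq^{-1}\sum_{|S|=q}z_S .$$

The algorithm has to solve only this one instance, so it may have $f$ and $g$ built into it. The last assertion is optimal up to the logarithmic factor. Indeed, $\|h\|_{\bar k_q}\le\epsilon$ implies $|h|\le\epsilon$, and then the optimum can be recommended without any evaluation.

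In the proof, the safe set is a narrow valley along a Gray code. An order-$q$ model can extrapolate along this valley, so its length alone proves nothing. We construct $\tilde\Omega(d^q)$ order-$q$ functions, each of which closes the valley from a different position onward. A safe evaluation is informative about essentially only one of them. The details are in Appendix A.2.

**Theorem 5.2.** *There is an absolute constant $q_0$ with the following property. Let the weights be one, $q_0\le q\le d$, $0<\ell\le1$ and $B\ge(d/\ell)^C\epsilon$. Then there is an instance in $\mathcal I(\mathcal C_2)$ on which every $\mathcal C_q$-safe algorithm that solves it satisfies*

$$\mathbb E\,T\ \ge\ (2d/q)^{cq}\,U .$$

The logarithmic losses in Theorem 5.1 are too large when $q$ is comparable to $d$. Appendix A.3 avoids them by storing the position in the valley in three copies of an error-correcting code, which are updated one at a time.

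**Theorem 5.3.** *Let $\emptyset\ne\mathcal W\subseteq\mathcal G\subseteq\mathcal C_q$, and put*

$$H=\ell^{-2}+\log(ed/q)+q^{-1}\log(BL/\epsilon).$$

*Algorithm 1 is $\mathcal G$-safe and solves every instance in $\mathcal I(\mathcal W)$. It always satisfies*

$$T\le\lceil\sigma^2/\epsilon^2\rceil\,L\,\big(|\mathcal W|^2+|\mathcal G|\big)\,(CH)^{2q+2}.$$

The proof is in Appendix A.4. Now let $T^*(\mathcal W,\mathcal G)$ be the infimum of $\sup_{\mathcal I(\mathcal W)}\mathbb E\,T$ over all $\mathcal G$-safe algorithms that solve every instance in $\mathcal I(\mathcal W)$.

**Corollary 5.4.** *Fix $\ell$ and a sufficiently large constant $C'$. Let $B/\epsilon=d^{C'}$, $\epsilon\le\sigma$ and $L\le d^{C'}$. As $d\to\infty$, the following hold.*

1. *For fixed $q\ge3$, some $\mathcal W\subseteq\mathcal C_2$ of size $O(d)$ has $T^*(\mathcal W,\mathcal W)=\tilde O(d^2)\,U$ and $T^*(\mathcal W,\mathcal C_q)=\tilde\Theta(d^q)\,U$.*
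2. *For fixed $q\ge4$, $T^*(\mathcal C_2,\mathcal C_q)=\tilde\Theta(d^q)\,U$.*
3. *For unit weights, uniformly in $q_0\le q\le d$, $T^*(\mathcal C_2,\mathcal C_q)=(2d/q)^{\Theta(q)}\,U$.*
4. *For unit weights, both $T^*(\mathcal C_2,\mathcal C_d)$ and $T^*(\mathcal C_d,\mathcal C_d)$ equal $2^{\Theta(d)}\,U$.*

Part 4 shows how far a budget of the form $(\beta\sqrt d/\epsilon)^d$ can be improved for the full kernel in this regime. It can be lowered to $2^{O(d)}U$. It cannot be made subexponential, even on pairwise problems and with perfect kernel selection.

## 6 Conclusion

In the regime studied here, the worst-case cost of safe tuning is governed by the largest interaction order that the algorithm guards against, even when the plant has only pairwise interactions. The savings promised by a small kernel are available in general only if its correctness is accepted as a safety assumption.

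The results have limits. The hard instances are engineered, and the bounds are asymptotic, so they do not predict the cost of a particular six-gain drive. The lower bounds need $B/\epsilon$ to be polynomially large, and Theorem 5.2 needs unit weights. For growing $q$, the constants in the upper and lower exponents differ. Finally, we count evaluations only and make no claim about the running time of Algorithm 1.

## A Detailed Proofs

Dividing $f$, $g$, $B$ and $\sigma$ by $\epsilon$, we assume throughout that $\epsilon=1$.

### A.1 Pairwise Valleys

**Lemma A.1.** *For $j\in\{0,\dots,4\}$ and $0<\eta\le1/3$, some function of $z$-norm at most $C\ell^{-1}\log^3(1/\eta)$ is within $\eta$ of $t^j$ on $[0,1]$.*

*Proof.* Let $\xi$ be standard normal. The scaled Hermite polynomial $Q(y)=\ell^j\mathrm{He}_j(y/\ell)$ has coefficients bounded by an absolute constant, and

$$t^j=\mathbb E\,Q(t+\ell\xi)=\frac1{\sqrt{2\pi}\,\ell}\int_{\mathbb R}Q(y)\,z(t,y)\,dy .$$

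Restrict the integral to $|y|\le R$, where $R\ge1$. Since $\|z(\cdot,y)\|_z\le1$, the result has norm at most $CR^5/\ell$. On the omitted part $|\xi|>R-1$, so Cauchy–Schwarz bounds the error by $Ce^{-(R-1)^2/4}$. Take $R=C\sqrt{\log(1/\eta)}$. ∎

For an integer $0\le t<2^n$, let $t_1,\dots,t_n$ be its binary digits, least significant first, and put $t_{n+1}=0$. The Gray code $\Gamma(t)_i=t_i\oplus t_{i+1}$ is a bijection onto $\{0,1\}^n$. For each $i$, the digits $(t_j)_{j\ge i}$ and $(\Gamma(t)_j)_{j\ge i}$ determine each other. Extend $\Gamma$ to $[0,2^n-1]$ by linear interpolation. On $[0,1]^n$, define

$$P(u)=\sum_{i=2}^n u_i(1-u_i)\Big(1-u_{i-1}+\sum_{j\le i-2}u_j\Big)\ \ge 0 .$$

**Lemma A.2.** *The curve $\Gamma$ follows edges of the cube, and $P$ vanishes on it. If $0<\rho<1/2$ and $P(u)\le\rho^2/2$, then $\|u-\Gamma(x)\|_\infty\le\rho$ for some $x$.*

*Proof.* Suppose the lowest zero digit of $t<2^n-1$ is at position $i$. Then $\Gamma(t)$ and $\Gamma(t+1)$ differ only in coordinate $i$. If $i\ge2$, both satisfy

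$$u_{i-1}=1,\qquad u_j=0\quad(j\le i-2). \tag{5}$$

There are $2^{n-i}$ such values of $t$. There are also $2^{n-i}$ cube edges in direction $i$ that satisfy (5), read as no condition when $i=1$. So the curve consists of exactly these edges, and $P$ vanishes on it.

Now let $P(u)\le\rho^2/2$. If no coordinate lies in $(\rho,1-\rho)$, round $u$ to a vertex. Otherwise choose $i$ with $u_i\in(\rho,1-\rho)$ as large as possible. Then $u_i(1-u_i)\ge\rho/2$, so for $i\ge2$ the $i$th bracket in $P$ is at most $\rho$. Rounding every coordinate except $u_i$ gives a point on an edge satisfying (5), within distance $\rho$ of $u$. ∎

We next attach a circuit to the curve. Its *input wires* are $u_1,\dots,u_n$ and the *ramps*

$$u_i^k=\min\{1,\max\{0,\,3u_i-k+1\}\},\qquad k=1,2,3 .$$

For each $i$, at most one ramp is fractional. If $u_i$ is Boolean, all three ramps equal $u_i$.

Each *gate* creates a new wire by applying the multilinear extension of a Boolean function to at most two earlier wires. This extension takes values in $[0,1]$ and is 1-Lipschitz in each argument. The *unfolded size* of an input wire is one. The unfolded size of a gate is one plus the sum of the unfolded sizes of its arguments.

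Each wire will be assigned its own coordinate of $\mathcal A$. Given a tolerance $\eta$, we say that $a$ *shadows* $x$ if every wire coordinate of $a$ is within $\eta$ of that wire's value when $u=\Gamma(x)$.

**Lemma A.3.** *Take a circuit with $N$ gates and unfolded sizes at most $Z$, where $4n+2N\le d$. Let $0<\eta\le1$. There are a family $\mathcal W\subseteq\mathcal C_2$ of size $O(n^2+N)$ and an instance $(f,g,a_0)$ with $k_{\mathcal W}$-norms at most $(dZ/(\eta\ell))^C$ such that:*

1. *$g\le2.1$ everywhere, $g(a_0)\ge1.9$, and $a_0$ shadows $0$;*
2. *every safe point shadows some $x\in[0,2^n-1]$;*
3. *every safe $1$-optimal point shadows $2^n-1$.*

*Proof.* **The penalty.** For a gate with output $y$ and rule $b_0+b_1y'+b_2y''+b_3y'y''$, note that $|b_3|\le2$. Introduce one auxiliary coordinate $o$ and the two residuals

$$o-\frac{y'+y''}2,\qquad y-b_0-b_1y'-b_2y''-b_3\Big(2o^2-\frac{y'^2+y''^2}2\Big).$$

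Both vanish when $o=(y'+y'')/2$ and the gate is computed correctly. Let $\Psi$ be the sum of $P(u)$, the squares of all residuals, and

$$\sum_{i=1}^n\Big[(3u_i-u_i^1-u_i^2-u_i^3)^2+(1-u_i^1)u_i^2+(1-u_i^2)u_i^3\Big],$$

where the superscripts on $u_i$ index the ramp coordinates. All these terms are nonnegative on $\mathcal A$. Each residual is a sum of univariate quadratics. Hence $\Psi$ has $O(n^2+N)$ monomials, each with at most two variables and degree at most four.

**The instance.** Put $\rho=\eta/(9Z)$ and

$$g^\circ=2-6\Psi/\rho^2,\qquad f^\circ=-(2/\rho)\,\|u-\Gamma(2^n-1)\|_1 .$$

The function $f^\circ$ is affine on $\mathcal A$. For both polynomials, the absolute values of the coefficients sum to at most $M_0=Cd^2/\rho^2$. Replace each power of a variable by its approximant from Lemma A.1, with accuracy $1/(30M_0)$, treating the constant term as a multiple of $a_1^0$. This gives $f$ and $g$ within $0.1$ of $f^\circ$ and $g^\circ$. Let $\mathcal W$ consist of the components that occur. By (1), the norms are at most $CdM_0\ell^{-2}\log^6M_0$, which is within the stated bound.

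Lift $\Gamma$ to $\mathcal A$ by giving the wires and auxiliary coordinates their exact values and setting unused coordinates to zero. This is a continuous path on which $\Psi=0$, and hence $g\ge1.9$. Let $a_0$ be its starting point. Part 1 follows.

**Safe points.** If $g(a)\ge0$, then $\Psi(a)\le\rho^2/2$. By Lemma A.2, some $x$ has $\|u-\Gamma(x)\|_\infty\le\rho$. We show that $a$ shadows every such $x$.

For each $i$, we have $\min\{1-u_i^1,u_i^2\}\le\rho$ and $\min\{1-u_i^2,u_i^3\}\le\rho$. Changing two entries of $(u_i^1,u_i^2,u_i^3)$ by at most $\rho$ therefore gives a triple of the form $(*,0,0)$, $(1,*,0)$ or $(1,1,*)$. This is the exact ramp triple of some $u_i'\in[0,1]$, and the squared term gives $|u_i-u_i'|\le\rho$. Ramps are 3-Lipschitz, so every input wire is within $7\rho$ of its value at $\Gamma(x)$.

Every residual has absolute value at most $\rho$. Thus each gate output is within $\rho+4|b_3|\rho\le9\rho$ of its rule applied to its argument coordinates. By induction, a wire of unfolded size $Z'$ has error at most $9Z'\rho\le\eta$. This proves part 2.

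**Optimal points.** The end of the lifted path lies in $\mathcal R_1$ and has $f\ge-0.1$. A $1$-optimal point therefore has $f^\circ\ge-1.2$, so $\|u-\Gamma(2^n-1)\|_1\le\rho$. If the point is safe, the preceding argument applies with $x=2^n-1$. ∎

**Lemma A.4.** *Take the instance of Lemma A.3, and let $\theta\ge0$ satisfy $2^n\theta^2\le1/4$. Suppose that functions $h_w$, for $w=1,\dots,2^n-1$, satisfy the following whenever $a$ shadows $x$:*

$$h_w(a)\ge-2,\qquad h_w(a)\ge2.5\ \text{ if }x\ge w,\qquad |h_w(a)|\le\theta\ \text{ if }x\le w-1. \tag{6}$$

*Then $(g-h_w)(a_0)\ge1$ for all $w$. Moreover, consider any algorithm that solves $(f,g,a_0)$ and is safe on it and on every $(f,g-h_w,a_0)$. On $(f,g,a_0)$, it has $\mathbb E\,T\ge(2^n-1)U/6$.*

*Proof.* The first claim holds because $a_0$ shadows $0$ and $\theta\le1/2$. For the second, assume $\mathbb E\,T<\infty$, and set

$$D_w=\{a:\ g(a)\ge\max\{0,h_w(a)\}\}.$$

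We claim that, for every $a$,

$$\sum_w h_w(a)^2\,\mathbf 1\{a\in D_w\}\le5. \tag{7}$$

If $a$ is unsafe, the sum is zero. Otherwise $a$ shadows some $x$. Indices $w\le x$ contribute nothing, since $h_w(a)>g(a)$. Indices $w\ge x+1$ contribute at most $1/4$ in total. At most one index remains, and it contributes at most $2.1^2$. This proves (7).

Fix $w$. Stop the run when the algorithm recommends, or when it first proposes an evaluation outside $D_w$, before that evaluation is observed. Let $E_w$ be the event that the run stops and its last proposed point satisfies $g<h_w$.

Under $g-h_w$, this event is a safety violation, so it has probability at most $\delta$. Under $g$, it occurs whenever the run is safe and successful, by part 3 of Lemma A.3 and (6). So it has probability at least $1-2\delta\ge3/4$.

The relative entropy between the stopped transcripts is the expected sum of the one-step relative entropies. By data processing, it is at least the binary relative entropy $\mathrm{kl}$ between the two probabilities of $E_w$ (see Kaufmann et al., 2016). Since $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ and $L\ge3\log2$,

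$$\frac1{2\sigma^2}\,\mathbb E\sum_{t\le T}h_w(a_t)^2\,\mathbf 1\{a_t\in D_w\}\ \ge\ \frac34L-\log2\ \ge\ \frac5{12}L .$$

Sum over $w$ and apply (7). ∎

### A.2 Proof of Theorem 5.1

**Parameters.** Set

$$\bar n=\lceil q\log_2d\rceil,\qquad M=\Big\lfloor\frac d{3q\bar n}\Big\rfloor,\qquad\kappa=2\sqrt{\bar n/M},\qquad\Delta=2\bar n\kappa .$$

Then $d^{-1/2}\le\Delta=O_q(d^{-1/2}\log^2d)$. Let $n$ be the largest integer with $36\cdot2^n\Delta^{2q}\le1$. For large $d$,

$$1\le n\le\bar n,\qquad 2^n\ge\Delta^{-2q}/72=\Omega_q\big(d^q(\log d)^{-4q}\big). \tag{8}$$

There are vectors $p_1,\dots,p_M\in\{0,1\}^n$ such that

$$\Big|\frac1M\sum_{j=1}^M(-1)^{\langle p_j,\zeta\rangle}\Big|\le\kappa\quad\text{for all nonzero }\zeta\in\{0,1\}^n. \tag{9}$$

Indeed, for independent uniform vectors, Hoeffding's inequality and a union bound give failure probability at most $2^{n+1}e^{-2\bar n}<1$.

**The circuit.** For each $k\le q$ and $j\le M$, build a chain of $n$ gates

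$$y_{kjn}=p_{jn}u_n,\qquad y_{kji}=y_{kj,i+1}\oplus(p_{ji}u_i)\quad(i<n).$$

On any input $u\in[0,1]^n$, the exact wire values satisfy

$$1-2y_{kji}=\prod_{i'\ge i}(1-2p_{ji'}u_{i'}). \tag{10}$$

The unfolded sizes are at most $2n$, and $4n+2qMn\le d$ for large $d$. Apply Lemma A.3 with $\eta=1/d$. It gives an instance with $O(d)$ components and norms at most $d^C$.

**First-order approximations of a step.** Fix $w$, and let $i_0$ be the position of its lowest digit one. An integer $t$ satisfies $t\ge w$ exactly when one of the following disjoint conditions holds:

- $t$ agrees with $w$ at all positions $\ge i_0$;
- for some $i>i_0$ with $w_i=0$, we have $t_i=1$, and $t$ agrees with $w$ above position $i$.

Index these conditions by $I_w=\{i_0\}\cup\{i>i_0:w_i=0\}$. Condition $i$ prescribes the digits of $t$ at positions $\ge i$. Equivalently, it requires $\Gamma(t)$ to agree at those positions with some Boolean vector $e^{(i)}$. Define the signs

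$$\varsigma_{ji}=(-1)^{\sum_{i'\ge i}p_{ji'}e^{(i)}_{i'}} .$$

By (9) and (10), at $u=\Gamma(t)$ the average $M^{-1}\sum_j\varsigma_{ji}(1-2y_{kji})$ equals one if condition $i$ holds. Otherwise its absolute value is at most $\kappa$. The sum of these averages over $i\in I_w$ is therefore within $n\kappa$ of $\mathbf 1\{t\ge w\}$. By (10), this sum is affine along each cube edge. Hence at $u=\Gamma(x)$ it is within $n\kappa$ of

$$\iota_w(x)=\min\{1,\max\{0,x-w+1\}\}.$$

By Lemma A.1, choose $\psi$ within $1/d$ of $1-2t$, with $\|\psi\|_z\le C\ell^{-1}\log^3d$. Now regard the $y_{kji}$ as coordinates of $a$, and put

$$\Lambda_{wk}(a)=\frac1M\sum_{i\in I_w}\sum_{j=1}^M\varsigma_{ji}\,\psi(y_{kji}).$$

If $a$ shadows $x$, then $|\Lambda_{wk}(a)-\iota_w(x)|\le n(\kappa+3/d)\le\Delta$.

**The alternatives.** Let $h_w=3\prod_{k=1}^q\Lambda_{wk}$, and suppose that $a$ shadows $x$. For large $d$:

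- If $x\ge w$, then $h_w(a)\ge3(1-\Delta)^q\ge2.5$.
- If $x\le w-1$, then $|h_w(a)|\le\theta:=3\Delta^q$. The choice of $n$ gives $2^n\theta^2\le1/4$.
- A negative product has a factor in $[-\Delta,0)$, so always $h_w(a)\ge-3\Delta(1+\Delta)^{q-1}\ge-2$.

Thus (6) holds.

The $q$ factors use disjoint coordinates. Expanding the product gives at most $(nM)^q$ terms, on distinct components of size $q$. By (1),

$$\|h_w\|_{\bar k_q}^2\le9\binom dq(nM)^q\Big(\frac{\|\psi\|_z}M\Big)^{2q}\le9\Big(\frac{dn\|\psi\|_z^2}M\Big)^q=O_{q,\ell}\big((\log d)^{8q}\big).$$

Since $\lambda_q\ge\binom dq^{-1}$, the same bound holds for $k_{\mathcal C_q}$. Every $(f,g-h_w,a_0)$ therefore lies in $\mathcal I(\mathcal C_q)$ when $B\ge d^C$ and $d$ is large. Lemma A.4 and (8) prove both assertions. ∎

### A.3 Proof of Theorem 5.2

Spielman (1996) constructs asymptotically good binary codes with encoding circuits of linear size and logarithmic depth. After padding messages and codewords with zeros, his result takes the following form. There is an absolute integer $K$ such that, for every $n\ge2$, some map $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{Kn}$ has minimum distance at least $n/K$ and is computed by a fan-in-two circuit of size $O(n)$ and depth $O(\log n)$.

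**Parameters.** For a small absolute constant $c_0$, set

$$b=\lfloor\log_2(2d/q)\rfloor,\quad m=\lfloor c_0q\rfloor,\quad n=mb,\quad r=\lfloor q/8\rfloor,\quad J=\lceil d/4\rceil .$$

Choose $c_0$ small and then $q_0$ large, so that $m\ge8$ and $(K+2)m\le r/2$. Note that $b\ge1$ and

$$\binom Jr\ge(J/r)^r\ge2^{br}.$$

**The circuit.** For $k=1,2,3$, feed the ramps $(u^k_1,\dots,u^k_n)$ to a separate copy of the encoder. Split the output of each copy into $Km$ blocks of $b$ bits. Distinct codewords differ in at least $m/K$ blocks.

For each block, build $2^b$ new wires that indicate its possible Boolean values. A binary tree does this with at most $2^{b+1}$ gates and depth $b$. Finally, add $J$ gates with constant value one.

Since $n\le m2^b\le2c_0d$, the circuit needs at most $Cc_0d+2J$ coordinates. This is at most $d$ for small $c_0$ and large $q_0$. The depth is $O(\log d)$, so the unfolded sizes are at most $d^C$. Apply Lemma A.3 with

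$$\eta=\ell\omega/2,\qquad\omega=\big(18\cdot2^K(2d)^3\big)^{-K}.$$

The resulting instance has norms at most $(d/\ell)^C$.

At $u=\Gamma(x)$, at most one ramp in the whole circuit is fractional. So at least two of the three copies are *clean*, meaning that their input is $\Gamma(\lfloor x\rfloor)$ or $\Gamma(\lceil x\rceil)$.

**The alternatives.** With $\zeta=z(0,1)\le e^{-1/2}$, define

$$\phi(t)=\frac{z(t,1)-\zeta z(t,0)}{1-\zeta^2}.$$

Then $\phi(0)=0$, $\phi(1)=1$ and $\|\phi\|_z^2=1/(1-\zeta^2)\le2$. The identity $z(t,1)=\zeta z(t,0)e^{t/\ell^2}$ shows that $\phi\ge0$ on $[0,1]$. By the reproducing property, $\phi\le\sqrt2$, and both $\phi$ and $z(\cdot,1)$ are $(2/\ell)$-Lipschitz.

For an integer $0\le t<2^n$, let $\chi_{kt}(a)$ be the product of $\phi$ over the $Km$ indicator coordinates of copy $k$ that correspond to the blocks of $\mathrm{Enc}(\Gamma(t))$. Let

$$\Phi(a)=\binom Jr^{-1}\sum_S\prod_{j\in S}z(a_j,1),$$

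where $S$ ranges over the $r$-subsets of the $J$ constant wires. Thus $0\le\Phi\le1$. Define

$$h_w=3\,\Phi\sum_{1\le k<k'\le3}\ \sum_{t,t'=w}^{2^n-1}\chi_{kt}\,\chi_{k't'}\ \ge0 .$$

Every component that occurs has size $2Km+r\le q$. By (1) with unit weights, each function $\Phi\chi_{kt}\chi_{k't'}$ has norm at most $\binom Jr^{-1/2}2^{Km}$. Hence

$$\|h_w\|_{k_{\mathcal C_q}}\le9\cdot2^{\,2mb+Km-br/2}\le9 .$$

It remains to check (6). Let $a$ shadow $x$. Every factor belonging to a clean copy or a constant wire is within $\omega$ of its exact value, which is $0$ or $1$.

If $x\ge w$, the term corresponding to two clean copies and their inputs gives

$$h_w(a)\ge3(1-\omega)^q\ge2.5 .$$

If $x\le w-1$, every pair $\{k,k'\}$ contains a clean copy, and that copy encodes an integer smaller than $w$. Every product $\chi_{kt}\chi_{k't'}$ in the sum then has at least $m/K$ factors bounded by $\omega$. Since $2^n\le(2d)^m$,

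$$h_w(a)\le9\cdot4^n\,2^{Km}\,\omega^{m/K}\le2^{-n-1}.$$

So (6) holds with $\theta=2^{-n-1}$.

All the alternatives lie in $\mathcal I(\mathcal C_q)$ when $B\ge(d/\ell)^C$. As $n\ge8$, Lemma A.4 gives $\mathbb E\,T\ge2^{n/2}U$. Finally, $n\ge(c_0q/4)\log_2(2d/q)$. ∎

### A.4 Proof of Theorem 5.3

Let $\gamma_t(\mathcal G)$ be the supremum of $\log\det(I+B^2K_t)$ over all choices of $t$ locations, for the kernel $k_{\mathcal G}$. The next lemma uses the truncation method of Vakili et al. (2021b).

**Lemma A.5.** *There is an absolute constant $C_1$ with the following property. If $\emptyset\ne\mathcal G\subseteq\mathcal C_q$, $A\ge1$ and $1\le t\le e^{AqH}$, then $\gamma_t(\mathcal G)\le|\mathcal G|(C_1AH)^{q+1}$.*

*Proof.* Expand

$$z_S(a,a')=\sum_{\mathbf n\in\mathbb N_0^S}\varphi_{\mathbf n}(a)\varphi_{\mathbf n}(a'),\qquad\varphi_{\mathbf n}(a)=\prod_{j\in S}e^{-a_j^2/2\ell^2}\frac{(a_j/\ell)^{n_j}}{\sqrt{n_j!}} .$$

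The sum of $\varphi_{\mathbf n}(a)^2$ over total degrees greater than $D$ is the probability that a Poisson variable of mean at most $q/\ell^2$ exceeds $D$. By the exponential Markov inequality, this is at most $e^{2q/\ell^2-D}$. Take

$$D=\lceil2q/\ell^2+\log(tB^2|\mathcal G|)\rceil\le CAqH .$$

Splitting at degree $D$ gives $B^2K_t=K'+K''$, with both parts positive semidefinite. They satisfy $\operatorname{tr}K''\le1$, $\|K'\|\le tB^2|\mathcal G|$, and

$$\operatorname{rank}K'\le|\mathcal G|\binom{D+q}q\le|\mathcal G|(CAH)^q .$$

Therefore

$$\log\det(I+B^2K_t)\le\log\det(I+K')+\operatorname{tr}K''\le|\mathcal G|(CAH)^q\cdot CAqH+1 .$$

The claim follows because $q\le2^q$. ∎

*Proof of Theorem 5.3.* For an absolute constant $A$ chosen below, put $T_*=\lfloor e^{AqH}\rfloor$. Let $\bar\gamma_{\mathcal W}$ and $\bar\gamma_{\mathcal G}$ be the bounds of Lemma A.5 for the two families. Set

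$$\beta=1+\sqrt{\bar\gamma_{\mathcal W}+2\log(4/\delta)},\qquad\alpha=1+\sqrt{2\log(8T_*/\delta)} .$$

Draw independent noise sequences for the planner and the verifier in advance. We analyze the *uninterrupted run*, in which failed tests are ignored. The real run agrees with it up to the first failed test.

**Number of measurements.** Every planner measurement is made where $s\ge\tau$, and $\log(1+\tau^2)\ge\tau^2/2$. By (2), if the planner makes $t\le T_*$ measurements, then $t\le128\beta^2\bar\gamma_{\mathcal W}$. The corresponding bound for the verifier is $32\alpha^2\bar\gamma_{\mathcal G}$. The sum of these two bounds is at most

$$L\big(|\mathcal W|^2+|\mathcal G|\big)(CAH)^{2q+2}. \tag{11}$$

The logarithm of (11) is at most $CqH(1+\log A)$. For a large enough absolute $A$, (11) is therefore smaller than $T_*$. Neither count can then reach $T_*$, and (11) bounds the total. This argument uses only the variances, so it applies to every run. Multiplying by $\lceil\sigma^2/\epsilon^2\rceil$ gives the stated budget.

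**Safety.** Take an instance in $\mathcal I(\mathcal G)$ and condition on the planner's noise. This fixes all proposed paths. Since $v$ depends only on locations, it also fixes all the verifier's measurement locations and all test points. There are at most $2T_*$ tests.

At every test point $a\ne a_0$, we have $v(a)\le\tau'$. This follows from continuity inside the loop of Verify, and from the exit condition at the endpoint. By (4) and a union bound, with probability at least $1-\delta/2$,

$$|\nu(a)-g(a)|\le\alpha\tau'=1/4\quad\text{at every test with }a\ne a_0. \tag{12}$$

On this event, every point that passes a test is safe. The real run evaluates or recommends only such points and $a_0$. Hence the algorithm is $\mathcal G$-safe.

**Optimality.** Now take an instance in $\mathcal I(\mathcal W)$. By (3), with probability at least $1-\delta/2$, both planner means are always accurate to within $1/8$ wherever $s\le\tau$. Assume this event and (12). Then $g\ge1/2$ along every admissible path, so no test fails.

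When the main loop ends, every admissible endpoint has $s<\tau$. In particular, $s(a_0)<\tau$. Let $a\in\mathcal R_1$, and join $a_0$ to $a$ by a path in $\{g\ge1\}$. If $s$ reached $\tau$ on this path, the portion up to the first such point would be admissible, contradicting the end of the loop. So the whole path is admissible. The recommendation $\hat a$ therefore satisfies

$$f(\hat a)\ge\mu^f(\hat a)-\tfrac18\ge\mu^f(a)-\tfrac58\ge f(a)-\tfrac34 .$$

Since $a\in\mathcal R_1$ was arbitrary, $\hat a$ is $1$-optimal. ∎

### A.5 Proof of Corollary 5.4

For $1\le q\le d$, we have $q\log(ed/q)\ge\log(ed)$. Under the stated assumptions, it follows that $H=O(\log(ed/q))$. Also $\lceil\sigma^2/\epsilon^2\rceil L\le2U$.

For fixed $q$, Theorem 5.3 gives the upper bound $\tilde O(|\mathcal W|^2+|\mathcal G|)\,U$. Together with Theorem 5.1, this proves parts 1 and 2.

For general $q$, it gives $(2d/q)^{O(q)}U$ for all $\mathcal W\subseteq\mathcal G\subseteq\mathcal C_q$. Together with Theorem 5.2 and the inclusion $\mathcal I(\mathcal C_2)\subseteq\mathcal I(\mathcal C_d)$, this proves parts 3 and 4. ∎
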